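# Sharp lower bounds on the rate of convergence of the ET method for extreme upper quantile estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Girard and Diebolt computed the approximation error of the Exponential Tail (ET) method for the Weibull, Normal and Lognormal distributions. We show that their rates, constants included, are lower bounds along a subsequence for every distribution in the Gumbel domain with the same first-order tail behaviour. No smoothness is assumed, but the number of excesses must be nondecreasing and the expected number of observations above the quantile nonincreasing. We deduce an explicit lower bound $R_n$ on the total error, valid for all such thresholds when $R_n\to0$. On a class of smooth tails, ET attains $R_n$ and no estimator improves on it throughout the class. Two examples mark the limits of these results.

**Key-words:** Exponential Tail, Extreme quantiles, Lower bounds, Saturation.

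## 1 Introduction

We study how accurate the Exponential Tail (ET) method of Breiman, Stone and Kooperberg (1990) can be. Let $x_{(1)}\le\dots\le x_{(n)}$ be an ordered i.i.d. sample from a distribution $F$ in the Gumbel attraction domain, and write $q_\alpha$ for the $(1-\alpha)$-quantile of $F$. With $m_n$ excesses and $c_n=m_n/n$, the ET estimate of $q_{\alpha_n}$ is
$$\hat q_{\alpha_n}=\hat u_n+\hat\sigma_n\ln(c_n/\alpha_n),\qquad \hat u_n=x_{(n-m_n)},\qquad \hat\sigma_n=\frac1{m_n}\sum_{j=1}^{m_n}\bigl(x_{(n-m_n+j)}-\hat u_n\bigr).$$
Its relative error is $\varepsilon_n=\hat q_{\alpha_n}/q_{\alpha_n}-1$. Replacing $\hat u_n$ and $\hat\sigma_n$ by their theoretical values gives the approximation error $\varepsilon_{app_n}$.

Girard and Diebolt (1998), hereafter GD, considered $\alpha_n=n^{-p+o(1)}$ and $c_n=n^{-p'+o(1)}$. For the Weibull (with shape $\beta\ne1$), Normal and Lognormal distributions, they proved that $\varepsilon_{app_n}\to0$ requires $p=p'=1$, and they found the rate. For instance, if $F$ is Normal, $\alpha_n=n^{-1}(\ln n)^{-q}$ and $m_n=\lceil(\ln n)^{-q'}\rceil$ with $q'<0\le q$, then
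$$\varepsilon_{app_n}\sim\frac18(q-q')^2\Bigl(\frac{\ln\ln n}{\ln n}\Bigr)^2.\tag{1}$$
Albert, Dutfoy and Girard (2020) extended such equivalents to twice differentiable tails, under regular variation conditions on the derivatives. These results rest on Taylor expansions. They leave open whether one can do better with a rougher distribution in which errors cancel, with another threshold, or with another estimator.

We answer these three questions. In the setting of (1), consider all $F$ in the Gumbel domain for which $q_\alpha$ is a regularly varying function of $\ln(1/\alpha)$ with index $1/2$.

- For each such $F$, the right-hand side of (1) is an asymptotic lower bound on $|\varepsilon_{app_n}|$ along a subsequence (Theorem 1).
- For each such $F$ and each nondecreasing $m_n$, the value of (1) at $q'=-2$ is an asymptotic lower bound on $|\varepsilon_n|$, with probability at least $1/8-o(1)$ along a subsequence (Theorem 2).
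- ET attains this value when $F$ is smooth and its curvature is asymptotically no larger than that of the Normal distribution. Every estimator fails to improve on it for at least one such $F$ (Theorem 3).

The Weibull and Lognormal cases are covered in the same way. The Gamma case of GD is not treated. Theorem 4 shows that the monotonicity of $m_n$ cannot be dropped. It also gives a distribution for which ET with $m_n=\lfloor\sqrt n\rfloor$ fails at every level $n^{-p}$, $p\ge1$, but is consistent at the more extreme level $n^{-\ln\ln n}$.

The earlier lower bounds that we know of concern tail indices, or quantiles of heavy tails (Hall and Welsh 1984; Drees 2001; Beirlant, Bouquiaux and Werker 2006; Novak 2014). They are worst-case bounds, whereas Theorems 1 and 2 hold for each distribution. De Valk (2016, Proposition 1) gave a qualitative restriction on tails for which the exponential approximation converges at all polynomial levels. Here only one sequence of levels is used, and the conclusion is a rate with its constant.

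## 2 Assumptions and preliminary results.

Throughout, $F$ is in the Gumbel domain and its right endpoint lies in $(0,+\infty]$. Put $V(t)=q_{e^{-t}}$ and
$$\sigma(t)=\int_0^\infty\bigl(V(t+y)-V(t)\bigr)e^{-y}dy,\qquad W=V+\sigma,\qquad \kappa(t)=\frac{t\sigma(t)}{W(t)}.$$
For continuous $F$, $\sigma(t)$ is the mean excess over $V(t)$. We use the following standard facts (de Haan and Ferreira 2006, Section 1.2 and Appendix B.2). As $t\to+\infty$, locally uniformly in $y$,
$$\frac{V(t+y)-V(t)}{\sigma(t)}\to y,\qquad\frac{\sigma(t+y)}{\sigma(t)}\to1,\qquad\frac{\sigma(t)}{V(t)}\to0.\tag{2}$$
Also, the von Mises condition $V''/V'\to0$ implies that $F$ is in the Gumbel domain. Since $W(t)=e^t\int_t^\infty V(y)e^{-y}dy$, the function $W$ is a primitive of $\sigma$. It is increasing, and $W\sim V$.

We write
$$t_n=-\ln c_n,\qquad T_n=-\ln\alpha_n,\qquad\Delta_n=T_n-t_n,\qquad b_n=\tfrac12(\Delta_n/t_n)^2,$$
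$$\tilde q_{\alpha_n}=V(t_n)+\Delta_n\sigma(t_n),\qquad\varepsilon_{app_n}=\tilde q_{\alpha_n}/q_{\alpha_n}-1 .$$
We always suppose that $m_n\to\infty$, $c_n\to0$ and $\Delta_n\to\infty$. The last condition is automatic when $\alpha_n\le1/n$. The following assumptions need only hold for large $n$.

**(S1)** $m_n$ is nondecreasing.

**(S2)** $n\alpha_n$ is nonincreasing and at most $1$.

**(S3)** $\Delta_n=o(t_n)$.

Assumption **(S1)** is already in GD, and **(S3)** is their case $p=p'=1$. Under **(S1)** and **(S2)**, $\Delta_n=\ln m_n-\ln(n\alpha_n)$ is nondecreasing.

Let $\theta>0$ and $0\le\nu<1$, with $\theta\ne1$ if $\nu=0$. Define
$$a(t)=\theta|1-\theta|\ \text{ if }\nu=0,\qquad a(t)=\theta^2t^{2\nu}\ \text{ if }\nu>0 .$$
We consider two classes of distributions.

- $\mathcal G(\theta,\nu)$ consists of all $F$ in the Gumbel domain such that $V$ is regularly varying with index $\theta$ (if $\nu=0$), or $\ln V(t)\sim\theta t^\nu/\nu$ (if $\nu>0$).
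- $\mathcal S(\theta,\nu)$ consists of all $F$ such that $V$ is ultimately $\mathcal C^2$ and
$$\frac{tV'(t)}{V(t)}\sim\theta t^\nu,\qquad\frac{t^2|V''(t)|}{V(t)}\le(1+o(1))\,a(t).\tag{3}$$

The quantity $-t^2V''/V$ is the curvature term in Lemma 3.1 of GD. Since (3) gives $V''/V'\to0$, we have $\mathcal S(\theta,\nu)\subset\mathcal G(\theta,\nu)$. The Weibull, Normal and Lognormal distributions satisfy (3) with equality, for $(\theta,\nu)=(1/\beta,0)$, $(1/2,0)$ and $(1/\sqrt2,1/2)$ respectively.

The next three lemmas are proved in the appendices. The first says that the thresholds $t_n$ pass very close to every large number.

**Lemma 2.1** *Assume* **(S1)** *and let $n(t)=\min\{n:t_n\ge t\}$. For large $t$ and $n=n(t)$, we have $t_{n-1}<t\le t_n\le t_{n-1}+2e^{-t}$ and*
$$\sigma(t_n)-\mathcal O(e^{-t}W(t))\le\sigma(t)\le\sigma(t_{n-1})+\mathcal O(e^{-t}W(t)).\tag{4}$$

Let $v_n=\Delta_n\sigma(t_n)/\sqrt{m_n}$. For independent standard Normal variables $\xi,\xi'$, put $\Pi(x)=\mathbb P(\xi\le0,\ \xi+\xi'\ge x)$. This function is continuous, and $\Pi(0)=1/8$.

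**Lemma 2.2**

*(i) For each $x\ge0$ and each choice of sign, $\liminf\mathbb P\bigl(\pm(\hat q_{\alpha_n}-\tilde q_{\alpha_n})\ge xv_n\bigr)\ge\Pi(x)$.*

*(ii) If $V''/V'\to0$, then $\sigma\sim V'$ and $\hat q_{\alpha_n}-\tilde q_{\alpha_n}=\mathcal O_{\mathbf P}(v_n)$.*

Part (ii) is standard; see Diebolt and Girard (2003) for asymptotic normality. The last lemma is essentially the computation of GD.

**Lemma 2.3** *If $F\in\mathcal S(\theta,\nu)$ and $a(t_n)b_n\to0$, then $|\varepsilon_{app_n}|\le(1+o(1))a(t_n)b_n$. Equality holds for the Weibull, Normal and Lognormal distributions.*

## 3 Main results.

### 3.1 Approximation error

**Theorem 1** *Assume* **(S1)** *and* **(S2)**.

*(i) Suppose that* **(S3)** *holds and that $\Delta_n/d(t_n)$ is bounded away from $0$ and $\infty$ for some regularly varying function $d$. Then, for every $F$ in the Gumbel domain with positive right endpoint,*
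$$\limsup_{n\to\infty}\frac{|\varepsilon_{app_n}|}{b_n}\ge\limsup_{t\to+\infty}\kappa(t)\,|1-\kappa(t)|.$$

*(ii) If $F\in\mathcal G(\theta,\nu)$ and $\varepsilon_{app_n}\to0$, then*
$$\limsup_{n\to\infty}\frac{|\varepsilon_{app_n}|}{a(t_n)b_n}\ge1 .$$

The sequences in (1) satisfy the assumptions of (i) with $d(t)=\ln t$. By Lemma 2.3, neither constant can be increased. Thus each of the three distributions is a most favourable case in its class $\mathcal G(\theta,\nu)$.

This is a saturation theorem in the sense of approximation theory (DeVore 1972). Since $V$ need not even be continuous, we first have to show that a small error forces smoothness. The lemmas below are proved in the appendices.

**Proof.**

**Step 1.** A small error means that $\sigma(t)$ is close to an average of $\sigma$ to the right of $t$. We begin by studying this property. It is a one-sided, approximate form of the restricted mean value property (Veech 1973).

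Fix an integer $K\ge1$. We say that a locally bounded Borel function $f$ satisfies $\mathbf M(e)$ on an interval if, for each $x$ in the interval,
$$\Bigl|f(x)-\int f\,d\mu_x\Bigr|\le e\int(y-x)\,d\mu_x(y)$$
for some mixture $\mu_x$ of uniform distributions on intervals $[x,x+h]$, $1\le h\le K$. Let $\omega(x)$ be the oscillation of $f$ on $[x,x+K]$.

**Lemma 3.1** *Suppose that $f$ satisfies $\mathbf M(e)$ on $[0,\ell]$, and let $I=[\ell,\ell+K]$.*

*(i) On $[0,\ell+K]$, we have $\inf_If-e(\ell+K)\le f\le\sup_If+e(\ell+K)$.*

*(ii) There is a constant $C_0$, depending only on $K$, such that if $\ell\ge3K$ is a multiple of $K$, then*
$$\omega(0)\le\frac{C_0}{\ell}\Bigl(f(0)-\inf_{[0,\ell+K]}f\Bigr)+C_0\ell e .$$

**Step 2.** Put $\Delta(t)=\Delta_{n(t)}$. Under **(S1)**–**(S3)**, this function is nondecreasing and $o(t)$. Call a sequence $s\to+\infty$ *regular* if $\Delta(4s)/\Delta(s/4)$ is bounded along it. Regular sequences exist. Otherwise $\Delta(16t)\ge32\Delta(t)$ for all large $t$, which contradicts $\Delta(t)=o(t)$.

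**Lemma 3.2** *Assume* **(S1)**–**(S3)** *and fix $1<\Lambda\le\sqrt2$. Let $s\to+\infty$ along a regular sequence, put $D=\Delta(s/4)-1$, and let $A=A(s)$ satisfy $AD^2\to0$ and $\liminf As^2>0$. Suppose that*
$$|\varepsilon_{app_j}|\le\tfrac12A\Delta_j^2\quad\text{for all }j\in\{n(t)-1,n(t)\},\ t\in[s/\Lambda^2,\Lambda^2s].$$
*Then, uniformly for $s/\Lambda\le t\le t'\le\Lambda s$,*
$$|\sigma(t')-\sigma(t)|\le A\,W(t')\bigl[(1+o(1))(t'-t)+\mathcal O(D)\bigr].\tag{5}$$

If $h/D\to\infty$ and $[t-h,t+h]\subset[s/\Lambda,\Lambda s]$, integrating (5) gives
$$|W(t+h)-2W(t)+W(t-h)|\le(1+o(1))Ah^2\,W(t+h).\tag{6}$$

**Step 3.** In part (ii), assumption **(S3)** is automatic.

**Lemma 3.3** *Under* **(S1)** *and* **(S2)**, *if $F\in\mathcal G(\theta,\nu)$ and $\varepsilon_{app_n}\to0$, then* **(S3)** *holds.*

**Step 4. End of the proof of Theorem 1.**

(i) Suppose that $\limsup|\varepsilon_{app_n}|/b_n<a_0<\infty$. Every sequence $s\to+\infty$ is now regular, so (5) holds with $A=a_0\Lambda^4/s^2$. It gives
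$$W(s)\ge\int_{s/\Lambda}^s\sigma\ge(s-s/\Lambda)\bigl(\sigma(s)-\mathcal O(W(s)/s)\bigr),$$
and hence $\kappa$ is bounded.

Take $\Lambda=1+\gamma$, and let $t=(1+u)s$ with $0\le u\le\gamma$. By (5),
$$\Bigl|\frac{s\sigma(t)}{W(s)}-\kappa(s)\Bigr|\le a_0\gamma+\mathcal O(\gamma^2)+o(1),\qquad\frac{W(t)}{W(s)}=1+u\kappa(s)+\mathcal O(\gamma^2)+o(1).$$
Therefore
$$\bigl|\kappa(t)-\kappa(s)-u\kappa(s)(1-\kappa(s))\bigr|\le a_0\gamma+\mathcal O(\gamma^2)+o(1).\tag{7}$$

Let $z$ be a limit point of $\kappa$, and suppose that $z(1-z)>a_0$. Choose $\eta>0$ such that $y(1-y)>a_0+\eta$ on $I=[z-3\eta,z+3\eta]$, and put $s_i=(1+\gamma)^i$. For small $\gamma$ and large $i$, (7) shows that $\kappa$ varies by less than $\eta$ on $[s_i,s_{i+1}]$. It also shows that $\kappa(s_{i+1})\ge\kappa(s_i)+\eta\gamma/2$ whenever $\kappa(s_i)\in I$.

Since $z$ is a limit point, $\kappa(s_i)\in I$ for some large $i$. The sequence then increases until it exceeds $z+3\eta$, and afterwards it stays above $z+2\eta$. So $\kappa\ge z+\eta$ eventually, a contradiction. The case $z(1-z)<-a_0$ is symmetric. Thus $z|1-z|\le a_0$, which proves (i).

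(ii) Suppose that $|\varepsilon_{app_n}|\le c\,a(t_n)b_n$ for large $n$, where $0<c<c'<1$. By Lemma 3.3 we can take a regular sequence $s$. For $\Lambda$ close to $1$, the error bound in Lemma 3.2 holds with $A=c'a(s)/s^2$.

– *Case $\nu=0$.* Here $AD^2\to0$. Applying (6) with $t=s$ and $h=\gamma s$, we get
$$|(1+\gamma)^\theta-2+(1-\gamma)^\theta|\le c'\,\theta|1-\theta|\,\gamma^2(1+\gamma)^\theta ,$$
which is false for small $\gamma$.

– *Case $\nu>0$.* Let $\bar\varepsilon=\sup_{j\ge n(s/4)}|\varepsilon_{app_j}|$, which tends to $0$. The error bound also holds with
$$A=\min\bigl(c'a(s)/s^2,\ 2\bar\varepsilon/D^2+1/(sD)\bigr),$$
and now $AD^2\to0$ and $As^2\to\infty$. Fix $0<\gamma<\gamma'<1$ and put $h=\gamma/\sqrt A$, so that $D=o(h)$ and $h=o(s)$. By (6), the ratios $z_i=W(s+ih)/W(s+(i-1)h)$ satisfy
$$z_{i}\le\frac{2-1/z_{i-1}}{1-\gamma'^2},\qquad 1\le i\le(\Lambda-1)s/h.$$
The map on the right is increasing and bounded above. Its iterates starting from $+\infty$ decrease to its largest fixed point, $1/(1-\gamma')$. Summing $\ln z_i$ and using $s\sqrt A\le\sqrt{c'}\,\theta s^\nu$, we obtain
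$$\theta s^\nu\,\frac{\Lambda^\nu-1}{\nu}\le(1+o(1))\,(\Lambda-1)\sqrt{c'}\,\theta s^\nu\,\frac{-\ln(1-\gamma')}{\gamma}.$$
Let $s\to+\infty$, then $\gamma'\to\gamma$, then $\gamma\to0$. This gives $(\Lambda^\nu-1)/\nu\le\sqrt{c'}(\Lambda-1)$, which is false for $\Lambda$ close to $1$. □

### 3.2 Estimation error

Reducing $m_n$ reduces the bound of Theorem 1 but increases the estimation error. The best compromise is described by
$$\Delta_n^*=\ln\frac1{n\alpha_n}+2(1-\nu)\ln\ln n,\qquad R_n=\frac{a(\ln n)}2\Bigl(\frac{\Delta_n^*}{\ln n}\Bigr)^2 .$$
The rate $R_n$ does not involve $m_n$. It tends to $0$ if and only if $\ln(1/(n\alpha_n))=o((\ln n)^{1-\nu})$.

**Theorem 2** *Let $F\in\mathcal G(\theta,\nu)$. Assume* **(S1)**, **(S2)** *and $R_n\to0$. Then, for every $c<1$,*
$$\limsup_{n\to\infty}\mathbb P\bigl(|\varepsilon_n|\ge cR_n\bigr)\ge\frac18 .$$

**Theorem 3** *Assume that $\alpha_n\le1/n$ and $R_n\to0$.*

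*(i) If $m_n=\lceil(\ln n)^{2(1-\nu)}\rceil$, then $|\varepsilon_n|\le(1+o_{\mathbf P}(1))R_n$ for every $F\in\mathcal S(\theta,\nu)$.*

*(ii) For every sequence of estimators $\check q_n$, which may depend on $(\theta,\nu)$, there is a distribution $F\in\mathcal S(\theta,\nu)$ such that, for every $c<1$,*
$$\limsup_{n\to\infty}\mathbb P\bigl(|\check q_n/q_{\alpha_n}-1|\ge cR_n\bigr)\ge\frac12 .$$

The distribution in (ii) does not depend on $n$. Condition (3) bounds $|V''|$ without fixing its sign, so (ii) does not rule out bias correction in smaller models where $V''$ has a regular asymptotic form. Table 1 gives $R_n$ for the levels considered by GD.

| Distribution | 1st-order asympt. to $R_n$ | Optimal $m_n$ |
|---|---|---|
| Weibull ($\beta\ne1$) | $\dfrac{\lvert\beta-1\rvert}{2\beta^2}(q+2)^2\Bigl(\dfrac{\ln\ln n}{\ln n}\Bigr)^2$ | $\lceil\ln^2n\rceil$ |
| Normal | $\dfrac18(q+2)^2\Bigl(\dfrac{\ln\ln n}{\ln n}\Bigr)^2$ | $\lceil\ln^2n\rceil$ |
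| Lognormal | $\dfrac14(q+1)^2\dfrac{(\ln\ln n)^2}{\ln n}$ | $\lceil\ln n\rceil$ |

TAB. 1 – *Optimal error at the level $\alpha_n=n^{-1}(\ln n)^{-q}$, $q\ge0$*

### 3.3 Two examples

**Theorem 4**

*(i) Let $\theta>0$, $\theta\ne1$, and let $V(t)=t^\theta+t^{\theta-3/2}\sin t$ for large $t$. Then $F\in\mathcal G(\theta,0)$. For $\alpha_n=1/n$ and every $M>0$, there is a sequence $m_n$ with $\ln^Mn\le m_n\le600\ln^Mn$ for large $n$ such that $\varepsilon_n=o_{\mathbf P}((\ln n)^{-M/2})$.*

*(ii) Let $Q$ be slowly varying, with $Q(t)\to+\infty$. There is a distribution $F=1-e^{-H}$, with $H''/H'^2\to0$ and $xH''(x)/H'(x)$ bounded, which has both of the following properties.*

- *ET is consistent whenever $T_n\sim t_nQ(t_n)$.*
- *Under* **(S1)**, *ET is inconsistent whenever $T_n/t_n\to\lambda\in(1,+\infty)$.*

By (i), Theorem 2 is false without **(S1)**. Letting $m_n$ fluctuate by a bounded factor, in a way tuned to $F$, can gain any power of $\ln n$.

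The distribution in (ii) satisfies assumptions (A1)–(A3) of GD. Their limitation on the level therefore does not extend, under those assumptions, to exponents $p$ that tend to infinity, however slowly. The example in the introduction corresponds to $Q(t)=2\ln t$.

## Appendices

The letter $C$ denotes positive constants whose value may change from line to line.

### Proof of Lemma 2.1

By **(S1)**, $t_n-t_{n-1}\le\ln(n/(n-1))\le2/n$. Also $n=m_ne^{t_n}\ge e^t$. Since $W'=\sigma\le W$, the function $W$ varies by $\mathcal O(e^{-t}W(t))$ on $[t_{n-1},t_n]$. Now (4) follows because $\sigma=W-V$ and $V$ is nondecreasing. □

### Proof of Lemma 2.2

We drop the index $n$ and write $x_i=V(E_i)$, with $E_i$ i.i.d. standard exponential. Iterating (2) over unit steps gives $V(t+y)-V(t)\le Ce^{y/8}\sigma(t)$ for large $t$ and all $y\ge0$. So the first three moments of $(V(t+E_1)-V(t))/\sigma(t)$ converge to those of $E_1$.

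(i) Let $N=\#\{i:E_i>t\}$ and
$$G(u)=u+\frac\Delta m\sum_{i=1}^n(x_i-u)_+ .$$
Then $\hat q=G(\hat u)$ and $\tilde q=\mathbb E\,G(V(t))$. By Lyapunov's theorem,
$$\Bigl(\frac{N-m}{\sqrt m},\ \frac{G(V(t))-\tilde q}{v}\Bigr)\xrightarrow{d}(\xi,\xi+\xi'),$$
since the limiting variances are $1$ and $2$ and the limiting covariance is $1$.

The right derivative of $G$ is $1-(\Delta/m)\#\{i:x_i>u\}$. If $m/\Delta\le N\le m$, then $\hat u\le V(t)$ and $G$ is nonincreasing between these two points, so $\hat q\ge G(V(t))$. If $N>m$, then $\hat u\ge V(t)$ and $G$ is again nonincreasing between them, so $\hat q\le G(V(t))$. As $\mathbb P(N\ge m/\Delta)\to1$, both claims follow.

(ii) Here $\sigma(t)=\int_0^\infty V'(t+y)e^{-y}dy\sim V'(t)$, so $\sigma'=\sigma-V'=o(\sigma)$. The order statistic $Z=E_{(n-m)}$ equals $t+\mathcal O_{\mathbf P}(m^{-1/2})$. Given $Z$, the variable $\hat\sigma$ is distributed as the mean of $m$ i.i.d. variables with mean $\sigma(Z)$ and variance $\mathcal O(\sigma^2(Z))$. Hence $\hat u-V(t)$ and $\hat\sigma-\sigma(t)$ are both $\mathcal O_{\mathbf P}(\sigma(t)/\sqrt m)$. □

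### Proof of Lemma 2.3

The assumption means that $\Delta_nt_n^{\nu-1}\to0$, so $T_n\sim t_n$ and $V(T_n)\sim V(t_n)$. Taylor's formula and an integration by parts give, for some $y_n\in[t_n,T_n]$,
$$\tilde q_{\alpha_n}-q_{\alpha_n}=-\tfrac12\Delta_n^2V''(y_n)+\Delta_n\int_0^\infty V''(t_n+y)e^{-y}dy .$$
By (3), the last term is $\mathcal O(\Delta_na(t_n)V(t_n)/t_n^2)$. It is negligible because $\Delta_n\to\infty$. □

This last term equals $\Delta_n(\sigma(t_n)-V'(t_n))$. So using the slope $V'(t_n)$, as GD do, gives the same equivalents.

### Proof of Lemma 3.1

Each $\mu_x$ is supported on $[x,x+K]$. Its density is at most $1$, and at least $1/K$ on $[x,x+1]$.

(i) The function $u(x)=f(x)+ex$ satisfies $u(x)\le\int u\,d\mu_x$ on $[0,\ell]$. Let $M=\sup_Iu$, and let $M'$ be the supremum of $u$ on $[(\ell-1/2)_+,\ell+K]$. For $x\in[(\ell-1/2)_+,\ell)$ we have $\mu_x(I)\ge1/2$. Hence $M'\le(M+M')/2$, that is, $M'=M$. Moving to the left by steps of $1/2$, we get $u\le M$ on $[0,\ell+K]$. This gives the upper bound. For the lower bound, replace $f$ by $-f$.

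(ii) Write $\ell=(N+2)K$ and $I_j=[jK,(j+1)K]$, and let $f_j$ be the infimum of $f$ on $[0,(j+1)K]$. Fix $0\le j<N$. The function $u=f-f_{j+3}$ is nonnegative on $[0,(j+4)K]$. So, for $0\le y\le(j+3)K$,
$$\frac1K\int_y^{y+1}u-Ke\le u(y)\le\int_y^{y+K}u+Ke.\tag{8}$$

Take $x\in I_j$ and put $U(b)=\int_x^{x+b}u$. The left inequality gives $U(1)\le Ku(x)+K^2e$. If $b\ge1$ and $x+b\le(j+3)K$, integrating the same inequality over $y\in[x+b-1/2,x+b]$ gives
$$U(b+1/2)\le(1+2K)U(b)+K^2e .$$
After at most $6K$ steps, we obtain $\int_x^{(j+3)K}u\le C(u(x)+e)$. The right inequality in (8) now yields the Harnack inequality
$$\omega((j+1)K)\le\sup_{I_{j+1}}u\le C\Bigl(\inf_{I_j}u+e\Bigr).$$

Part (i), applied on $[0,jK]$ and on $[0,(j+1)K]$, gives
$$\inf_{I_j}f\le f_j+e(\ell+K),\qquad\omega(0)\le\omega((j+1)K)+2e(\ell+K).$$
Therefore $\omega(0)\le C(f_j-f_{j+3}+\ell e)$. We average over $0\le j<N$. The differences sum to at most $3(f(0)-f_{N+2})$, and $N\ge\ell/(3K)$. □

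### Proof of Lemma 3.2

Let $t\in[s/\Lambda^2,\Lambda^2s]$ and $j\in\{n(t)-1,n(t)\}$. By Lemma 2.1, $|t_j-t|\le2e^{-t}$, so $\Delta(t-1)\le\Delta_j\le\Delta(t)$. By regularity, there is a fixed integer $K$ such that both $\Delta_j-1$ and $T_j-t$ lie in $[D,KD]$. In particular $\varepsilon_{app_j}\to0$ uniformly. The estimates below are uniform on $[s/\Lambda',\Lambda's]$ for every fixed $\Lambda'<\Lambda^2$. Since $D=o(s)$, shifts by bounded multiples of $D$ are allowed.

– *A first bound on $\sigma$.* By definition,
$$W(t_j)+(\Delta_j-1)\sigma(t_j)=(1+\varepsilon_{app_j})V(T_j).\tag{9}$$
Together with (4) and $V\sim W$, this gives
$$KD\sigma(t)\ge\tfrac12W(t+D)-2W(t),\qquad D\sigma(t)\le2W(t+KD).$$
We integrate the first inequality over $[t,t+D/2]$, a device familiar for delay inequalities (Győri and Ladas 1991). The result is $W(t+D)\le(4K+4)W(t+D/2)$. Iterating this and using the second inequality, we get $D\sigma\le C_1W$ for some constant $C_1$.

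– *The mean value property.* Let $\bar\sigma_j$ be the mean of $\sigma$ on $[t,T_j]$. Substituting $V=W-\sigma$ in (9) gives
$$(\Delta_j-1)\bigl(\sigma(t_j)-\bar\sigma_j\bigr)=\bar\sigma_j-\sigma(T_j)+\varepsilon_{app_j}V(T_j)+\mathcal O(e^{-t}W(T_j)).$$
By (4), $\sigma(t)$ is within $\mathcal O(e^{-t}W(t))$ of a convex combination of the two values $\sigma(t_j)$. The terms in $e^{-t}$ are negligible because $\liminf As^2>0$.

Now rescale by putting $t=Dx$, $w(x)=W(Dx)$ and $f(x)=D\sigma(Dx)$, so that $w'=f$ and $0\le f\le C_1w$. Let $\mu_x$ be the same convex combination of the uniform distributions on $[x,T_j/D]$. Since $\int(y-x)d\mu_x(y)\ge1/2$, we obtain
$$\Bigl|f(x)-\int f\,d\mu_x\Bigr|\le\Bigl(\delta\,w(x+K)+\frac{2\omega(x)}D\Bigr)\int(y-x)\,d\mu_x(y),\tag{10}$$
where $\delta=(1+o(1))AD^2\to0$.

– *Both $\omega$ and $f$ are $o(w)$.* Fix $\ell\ge3K$, a multiple of $K$. Since $w(x+y)\le\exp(C_1y)w(x)$, (10) shows that $f$ satisfies $\mathbf M(e)$ on $[x,x+\ell]$ with $e=o(w(x))$. Lemma 3.1(ii) and $f\ge0$ give $\omega(x)\le(C_0C_1/\ell+o(1))w(x)$. As $\ell$ is arbitrary, $\omega=o(w)$. It follows that
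$$w(x)\ge\int_{x-\ell}^xf\ge\ell\bigl(f(x)-o(w(x))\bigr),$$
so $f=o(w)$. Consequently $w(x+y)\sim w(x)$ for bounded $y$.

– *The oscillation is $\mathcal O(\delta w)$.* If $\mathbf M(e)$ holds on $[x,x+\ell]$, Lemma 3.1(i) gives
$$f(x)-\inf_{[x,x+\ell+K]}f\le\omega(x+\ell)+2e(\ell+K).$$
We insert this in Lemma 3.1(ii), with a fixed $\ell\ge4C_0$ and with
$$e=\delta w(x+\ell+K)+\frac2D\sup_{[x,x+\ell]}\omega .$$
For large $s$ we find
$$\frac{\omega(x)}{w(x)}\le\frac12\sup_{[x,x+\ell]}\frac\omega w+C\delta .$$
This inequality can be iterated at least $s/(CD)$ times before leaving the range where it holds. Since $\delta\ge(D/s)^2/C$, we have $2^{-s/(CD)}=o(\delta)$. Hence $\omega=\mathcal O(\delta w)$.

– *Conclusion.* Let $x=t/D\le x'=t'/D$. By (10) and the last two steps, $f$ satisfies $\mathbf M(e)$ on $[x,x']$ with $e=(1+o(1))\delta w(x')$. Lemma 3.1(i) gives
$$|f(x')-f(x)|\le\omega(x')+e(x'-x+K),$$
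which is (5). □

### Proof of Lemma 3.3

We have $\int_s^{2s}\kappa(t)\,dt/t=\ln(W(2s)/W(s))$. By (4), for each large $s$ we can therefore choose $t\in[s,2s]$ and $j\in\{n(t)-1,n(t)\}$ such that

- $\kappa(t_j)\ge\theta-o(1)$, if $\nu=0$ and $\theta<1$;
- $\kappa(t_j)\le\theta+o(1)$, if $\nu=0$ and $\theta>1$;
- $\kappa(t_j)=\mathcal O(s^\nu)$, if $\nu>0$.

Put $\lambda_j=T_j/t_j$. The convergence $\varepsilon_{app_j}\to0$ reads
$$V(T_j)/V(t_j)\sim1+(\lambda_j-1)\kappa(t_j).\tag{11}$$
Suppose that $\lambda_j\to\lambda\in(1,+\infty]$ along a subsequence.

If $\nu>0$, the logarithm of the left side of (11) is at least $T_j^\nu/C$, whereas that of the right side is $\mathcal O(\ln T_j)$.

If $\nu=0$ and $\lambda<\infty$, the left side tends to $\lambda^\theta$. This is smaller than $1+(\lambda-1)\theta$ when $\theta<1$, and larger when $\theta>1$.

If $\nu=0$ and $\lambda=\infty$, the left side is $\lambda_j^{\theta+o(1)}$ by Potter's bounds (Bingham, Goldie and Teugels 1987, Theorem 1.5.6). The right side is at least $\lambda_j/C$ when $\theta<1$, and at most $C\lambda_j$ when $\theta>1$.

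Each case contradicts (11). So $\lambda_j\to1$, and $\Delta(s-1)\le\Delta_j=o(s)$. Finally $n<n(\ln n+1)$, so $\Delta_n\le\Delta(\ln n+1)=o(\ln n)$. As $t_n\ge\ln n-\Delta_n$, **(S3)** follows. □

### Proof of Theorem 2

Suppose that the upper limit is less than $1/8$ for some $c\in(0,1)$. Choose $x>0$ such that $\Pi(x)$ exceeds it. Applying Lemma 2.2(i) with the sign of $\varepsilon_{app_n}$, we get
$$|\varepsilon_{app_n}|+x\,v_n/q_{\alpha_n}\le cR_n\quad\text{for all large }n.\tag{12}$$
In particular $\varepsilon_{app_n}\to0$, and $t_n\sim\ln n$ by Lemma 3.3.

Put $L=\ln n$. The integral of $\sigma/W$ over $[L/4,L/2]$ is of exact order $L^\nu$. So $\sigma(t)/W(t)\ge L^{\nu-1}/C$ at some point $t$ of this interval. By (4), the same bound holds at $t_j$ for $j=n(t)-1$. Also $j\le n$, because $\ln j\sim t$. Since $q_{\alpha_j}\sim\tilde q_{\alpha_j}\le W(t_j)+\Delta_j\sigma(t_j)$,
$$\frac{v_j}{q_{\alpha_j}}\ge\frac{1+o(1)}{\sqrt{m_j}}\cdot\frac{\Delta_j\sigma(t_j)}{W(t_j)+\Delta_j\sigma(t_j)}\ge\frac{L^{\nu-1}}{C\sqrt{m_n}}.$$
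On the other hand, $R_j\le CL^{2\nu-2}(\Delta_n^*)^2$ by **(S2)**. Hence (12), at index $j$, gives $m_n\ge L^{2(1-\nu)}(\Delta^*_n)^{-4}/C$. Therefore
$$\Delta_n\ge\Delta_n^*-4\ln\Delta_n^*-C=(1-o(1))\Delta_n^* .$$
It follows that $R_n\le(1+o(1))a(t_n)b_n$, and (12) contradicts Theorem 1(ii). □

### Proof of Theorem 3

(i) Here $\Delta_n\sim\Delta_n^*$ and $t_n\sim\ln n$, so $a(t_n)b_n\sim R_n$. Moreover,
$$v_n/q_{\alpha_n}=\mathcal O\bigl(\Delta_n(\ln n)^{2\nu-2}\bigr)=o(R_n).$$
Lemmas 2.2(ii) and 2.3 give the result.

(ii) We combine Le Cam's two-point method with the randomization used for individual lower rates (Györfi et al. 2002, Chapter 3).

– *A family of distributions.* Let $V_0(y)=y^\theta$ if $\nu=0$, and $V_0(y)=\exp(\theta y^\nu/\nu)$ if $\nu>0$. The function $r=V_0''/V_0'$ is equivalent to a nonzero multiple of $y^{\nu-1}$, and $|r|V_0'/V_0\sim a(y)/y^2$.

Let $Y>0$ have hazard rate $1+\psi$, where $\psi$ is $\mathcal C^1$ and $|\psi|\le1/2$. Let $F$ be the distribution of $V_0(Y)$. With $t=y+\int_0^y\psi$, we have
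$$V(t)=V_0(y),\qquad V'(t)=\frac{V_0'(y)}{1+\psi(y)},\qquad V''(t)=\frac{V_0'(y)}{(1+\psi(y))^2}\Bigl(r(y)-\frac{\psi'(y)}{1+\psi(y)}\Bigr).$$
Hence $F\in\mathcal S(\theta,\nu)$ as soon as
$$\psi\to0\quad\text{and}\quad-o(1)\le\psi'/r\le2+o(1).\tag{13}$$

Put $L=\ln n$, $r_n=r(L)$ and $y_n=L-2(1-\nu)\ln L+\ln\ln L$. The assumption $R_n\to0$ means that $h_n=|r_n|\Delta_n^*\to0$. Choose a $\mathcal C^1$ function $\psi_n$, supported in $[y_n,y_n+\Delta_n^*/\sqrt{h_n}]$, such that
$$\psi_n'=2r_n\ \text{ on }[y_n+1,y_n+2\Delta_n^*],\qquad-C\sqrt{h_n}\le\psi_n'/r_n\le2,\qquad0\le\psi_n/r_n\le5\Delta_n^* .$$
On its support we have $y\sim L$, and so $r(y)\sim r_n$.

Choose $n_1<n_2<\dots$ so large and so sparse that $|\psi_{n_k}|\le1/2$, the supports are disjoint and in increasing order, and
$$\sum_{i<k}\int|\psi_{n_i}|\le\tfrac12\ln\ln\ln n_k .$$
For every $\eta\in\{0,1\}^{\mathbb N}$, the function $\psi=\sum_k\eta_k\psi_{n_k}$ satisfies (13).

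– *Comparison of two members.* Fix $k$, put $n=n_k$, and compare two sequences which differ only in $\eta_k$. The estimates below are uniform in the other coordinates.

Let $B=\sum_{i<k}\eta_i\int\psi_{n_i}$, so that $|B|\le\frac12\ln\ln L$. The two quantiles at level $\alpha_n$ are $V_0(y^{(0)})$ and $V_0(y^{(1)})$, where
$$y^{(0)}=T_n-B=y^{(1)}+\int_{y_n}^{y^{(1)}}\psi_n .$$
Both $y^{(0)}-y_n$ and $y^{(1)}-y_n$ are equivalent to $\Delta_n^*$. Hence $y^{(0)}-y^{(1)}\sim r_n(\Delta_n^*)^2$, and the relative difference between the quantiles is $(2+o(1))R_n$.

The Kullback–Leibler divergence between distributions with hazard rates $\lambda_0$ and $\lambda_1$ is the expectation of $\lambda_1/\lambda_0-1-\ln(\lambda_1/\lambda_0)$ under the first. For samples of size $n$, it is here at most
$$n\,\mathbb E_0\,\psi_n^2(Y)\le8n\,r_n^2\,e^{-y_n-B}=\mathcal O\bigl((\ln L)^{-1/2}\bigr).$$
So the total variation distance between the laws of the two samples tends to $0$.

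– *Conclusion.* Let
$$p_k(\eta)=\mathbb P_\eta\bigl(|\check q_n/q_{\alpha_n}-1|\ge(1-\gamma_k)R_n\bigr),\qquad n=n_k .$$
Take $\gamma_k\to0$ slowly enough that no number is within relative distance $(1-\gamma_k)R_n$ of both quantiles. Then the two values of $p_k$ sum to at least $1-o(1)$.

If the $\eta_k$ are independent fair bits, it follows that $\mathbb E\,p_k\ge1/2-o(1)$. By Fatou's lemma, $\mathbb E\limsup p_k\ge1/2$. Hence $\limsup p_k(\eta)\ge1/2$ for some $\eta$. □

### Proof of Theorem 4

(i) We have $V'\sim\theta t^{\theta-1}$ and $V''/V'\to0$, so $F\in\mathcal G(\theta,0)$. Put $L=\ln n$ and $g_n(t)=V(t)+(L-t)\sigma(t)-V(L)$. Consider the interval on which $M\ln L\le L-t\le M\ln L+2\pi$.

There the term $t^\theta$ contributes $\mathcal O(L^{\theta-2}\ln^2L)$ to $g_n$. Since $\int_0^\infty\sin(t+y)e^{-y}dy=(\sin t+\cos t)/2$, we get
$$g_n(t)=ML^{\theta-3/2}\ln L\,\Bigl(\frac{\cos t-\sin t}2+o(1)\Bigr).$$
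So $g_n$ vanishes at some point $t^*$ of the interval. Take $m_n=\lceil ne^{-t^*}\rceil$, which lies in the stated range.

Then $t_n-t^*=\mathcal O(1/m_n)$ and $g_n'=\mathcal O(L^{\theta-1}\ln L)$, so $\varepsilon_{app_n}=\mathcal O(\ln L/(Lm_n))$. By Lemma 2.2(ii), $\varepsilon_n=\mathcal O_{\mathbf P}(\ln L/(L\sqrt{m_n}))=o_{\mathbf P}(L^{-M/2})$.

(ii) Replacing $Q$ by an equivalent function, we may assume that it is smooth and that $tQ'/Q\to0$ (Bingham, Goldie and Teugels 1987, Theorem 1.3.3). Then $\chi(u)=u+\ln Q(e^u)$ satisfies $\chi'(u)\to1$ and $\chi(u)-u\to+\infty$.

We construct a smooth function $\varphi$, vanishing for $u\le0$, such that $1/2\le1+\varphi'\le3$, $\varphi''$ is bounded, $\varphi'=1$ on arbitrarily long intervals, and
$$\varphi(\chi(u))-\varphi(u)-\ln(1+\varphi'(u))\to0\quad\text{as }u\to+\infty.\tag{14}$$
The idea is to treat the number of iterations of $\chi$ as a second coordinate.

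– *A function of two variables.* Let $\Theta:\mathbb R\to[1,2]$ be smooth, equal to $2$ on $(-\infty,1/2]$ and to $1$ on $[1,+\infty)$. For a large integer $k$, put
$$\vartheta(x,y)=\Theta\bigl(k^{-1}\ln(1+x^2+y^2)\bigr),\qquad\Psi_k(x,y)=(\vartheta-1)x+y\ln\vartheta .$$
The derivatives of $\vartheta$ of order $i=1,2$ are $\mathcal O(k^{-1}(1+x^2+y^2)^{-i/2})$. So, uniformly on $\mathbb R^2$,
$$\partial_x\Psi_k=\vartheta-1+\mathcal O(1/k),\qquad\partial_y\Psi_k=\ln\vartheta+\mathcal O(1/k),\qquad\partial_x^2\Psi_k=\mathcal O(1/k).$$
Consequently,
$$\Psi_k(x,j+1)-\Psi_k(x,j)=\ln\bigl(1+\partial_x\Psi_k(x,j)\bigr)+\mathcal O(1/k).\tag{15}$$
Moreover, $\Psi_k(x,0)=x$ when $1+x^2\le e^{k/2}$. With $J=\lceil e^k\rceil$, the function $\Psi_k$ vanishes when $|x|\ge J$ or $|y|\ge J$.

– *Construction of $\varphi$.* Choose a large $u_{-J}$, put $u_{j+1}=\chi(u_j)$, and set
$$\varphi_k(u)=\sum_{|j|\le J}\Psi_k(u-u_j,j).$$
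If $u_{-J}$ is large enough, the gaps $u_{j+1}-u_j$ exceed $10J$, and $|\chi'-1|\le1/(kJ)$ beyond $u_{-J}-2J$.

When $|u-u_j|\le2J$ for some $-J\le j<J$, we have $\chi(u)-u_{j+1}=u-u_j+\mathcal O(1/k)$. By (15), the left side of (14) for $\varphi_k$ is then $\mathcal O(1/k)$. For all other large $u$, each of its three terms is zero.

Let $\varphi=\sum_{k\ge k_0}\varphi_k$ with $k_0$ large. We place the successive families so far apart that, for each large $u$, at most one $\varphi_k$ contributes to (14). Then $\varphi$ has all the required properties.

– *The distribution.* Let $V(t)=t\exp\varphi(\ln t)$ and $H=V^{-1}$. We have
$$\frac{tV'}V=1+\varphi'\in[\tfrac12,3],\qquad\frac{tV''}{V'}=\varphi'+\frac{\varphi''}{1+\varphi'}=\mathcal O(1).$$
Hence $H''/H'^2=-V''/V'\to0$, and $xH''/H'=-VV''/V'^2$ is bounded. By Lemma 2.2(ii), $\sigma\sim V'$ and $\hat q_{\alpha_n}/\tilde q_{\alpha_n}\to1$ in probability.

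Relation (14) says that $V(tQ(t))\sim tQ(t)V'(t)$. If $T_n\sim t_nQ(t_n)$, then $V(t_n)=o(T_nV'(t_n))$, and so
$$\tilde q_{\alpha_n}\sim T_nV'(t_n)\sim V(t_nQ(t_n))\sim V(T_n).$$
Thus ET is consistent.

Finally, assume **(S1)** and $T_n/t_n\to\lambda\in(1,+\infty)$. Take $n=n(e^{u_0})$, where $u_0$ is the centre of the $k$-th family. For large $k$, Lemma 2.1 shows that $V$ is proportional to $t^2$ on $[t_n,T_n]$. Along these $n$,
$$\varepsilon_n\to\frac{2\lambda-1}{\lambda^2}-1=-\Bigl(1-\frac1\lambda\Bigr)^2\ne0$$
in probability, so ET is inconsistent. □
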